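# A PENALTY EMBEDDING WITH A SINGLE REGULAR PATH FOR LINEAR COMPLEMENTARITY PROBLEMS WITH AN ARBITRARY MATRIX

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A linear complementarity problem (LCP) with an arbitrary real $n\times n$ matrix is embedded in an explicit one-parametric problem $P(t)$, $t\in[0,1]$, with $2n+1$ variables, a $C^3$ objective function and only bounds as constraints. For all data, $P(t)$ is Jongen–Jonker–Twilt regular on $[0,1)$, and the closure of its set of stationary points with $t<1$ is a single path starting at a known point. The path reaches $t=1$ if and only if the (LCP) has a solution in a prescribed ellipsoid, and each arrival at $t=1$ yields a solution. The new embedding therefore needs neither the constraint qualification nor the regularity hypothesis of Allende Alonso, Guddat and Nowack (2002). We also show that their constraint qualification forces the solutions in the prescribed ball to form a connected set. The whole path has between $3^n-1$ and $2\cdot3^n$ singular points with $t<1$, so the result guarantees success but not efficiency.

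**Key words:** linear complementarity problem, penalty embedding, pathfollowing, Jongen–Jonker–Twilt regularity, turning points.

**RESUMEN**

Para un problema de complementariedad lineal con matriz arbitraria se construye una inmersión explícita $P(t)$, regular en el sentido de Jongen–Jonker–Twilt en $[0,1)$ para todos los datos. La clausura de sus puntos estacionarios con $t<1$ es un único camino. Este alcanza $t=1$ si y sólo si existe una solución en un elipsoide prefijado, y cada llegada a $t=1$ proporciona una solución. El número de singularidades es exponencial en la dimensión.

**Palabras clave:** complementariedad lineal, inmersión de penalidad, métodos de continuación, puntos de retorno.

## 1. INTRODUCTION

Given $B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, write $z=z(x)=Bx+q$ and $J=\{1,\dots,n\}$. The linear complementarity problem (LCP) asks for a point of

$$M^L=\{x\in\mathbb R^n \mid x\ge0,\ z(x)\ge0,\ x^Tz(x)=0\}.$$

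Fix $x_0\in\mathbb R^n$, a symmetric positive definite matrix $A$ and a number $p>0$, and put

$$N(x)=\frac1p(x-x_0)^TA(x-x_0),\qquad \mathcal E=\{x\mid N(x)\le1\}.$$

If $M^L\neq\emptyset$, then $\mathcal E$ meets $M^L$ for all sufficiently large $p$. Together with the (LCP) we consider

$$(P^L)\qquad \min\{N(x)\mid x\in M^L\}.$$

Allende Alonso, Guddat and Nowack (2002, Corollary 3.5) prove that a modified penalty embedding has a path of stationary points leading from a chosen starting point to a solution. Besides solvability, a sufficiently large $p$ and a suitable choice of the start, they require two hypotheses:

* **(A3)** a modified Enlarged Mangasarian–Fromovitz Constraint Qualification;
* **(A4)** regularity of the embedding in the sense of Jongen, Jonker and Twilt (JJT-regularity).

They justify (A4) for almost all parameters. Hypothesis (A3) is a real restriction: by Theorem 4.2 below, it fails whenever the solutions in the prescribed ball form a disconnected set. The later standard embedding of the same authors (2004) also relies on a constraint qualification and on JJT-regularity to reach $t=1$.

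Other continuation results need a matrix class or a comparable global condition; see Cottle et al. (1992), Kojima et al. (1993), Billups and Watson (2002), Dutta et al. (2021) and E.-Nagy and Végh (2026). AlAli et al. (2026) allow any matrix, but their primal–dual scheme is shown to find a solution only if a generated sequence stays bounded. Sun (2026) treats arbitrary variational inequalities on polytopes, but truncating an (LCP) to a polytope may create false solutions. Complex homotopies (Morgan (1987)) find all isolated roots of the system $x_jz_j=0$, $j\in J$, along up to $2^n$ separate paths.

We change the embedding so that both (A3) and (A4) can be dropped. Let $Q=[-1,1]^n$, $\mathbf 1=(1,\dots,1)^T$, $s_+=\max(s,0)$ and $s_-=\max(-s,0)$. For $\lambda\in Q$ define

$$\Phi(x,\lambda)=\sum_{j\in J}\Big[(1-\lambda_j)^2x_j^2+(1+\lambda_j)^2z_j^2+(x_j)_-^4+(z_j)_-^4\Big],$$

$$C(\lambda)=\sum_{j\in J}c_j(1-\lambda_j^2),\qquad c_j=2+\frac jn,\qquad \ell(\lambda)=500\Big(200n+\sum_{j\in J}\lambda_j\Big).$$

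With $\alpha$ the least eigenvalue of $A$, let

$$K=597000\,n,\qquad \delta^{-1}=8\Big(\|x_0\|^2+\|z(x_0)\|^2+(1+\|B\|^2)\frac p\alpha\Big),\qquad \varepsilon=K(1-t).$$

The constants are chosen for ease of verification. The embedding is

$$P(t)\qquad\min\{F(y,t)\mid y=(x,\lambda,u)\in\mathbb R^n\times Q\times\mathbb R\},\qquad t\in[0,1],$$

$$F=\varepsilon^2\big(e^uN(x)-u\big)+\varepsilon\big(e^uC(\lambda)+(e^u-1)^3\ell(\lambda)\big)+\delta(1-\varepsilon)_+^4\,e^u\,\Phi(x,\lambda).\tag{1.1}$$

The function $F$ is of class $C^3$ and can be evaluated with $O(n^2)$ operations.

The variable $\lambda$ selects a complementary piece of $M^L$. The middle term of (1.1) makes the stationary points run through all vertices of $Q$. At each vertex the penalty term tests the corresponding piece: the path rises to $t=1$ if the piece meets $\mathcal E$, and otherwise turns back.

We prove the following for all $B,q,x_0,A,p$ as above:

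* $P(t)$ is JJT-regular on $[0,1)$ (Theorem 4.1).
* The closure of the set of stationary points with $t<1$ is a single path (Theorem 3.5).
* If $M^L\cap\mathcal E\ne\emptyset$, this path reaches a solution at $t=1$. When continued, it passes through every global minimizer of $(P^L)$ and every isolated solution in $\mathcal E$. Otherwise it shows that $M^L\cap\mathcal E=\emptyset$ (Corollary 3.6).

Several ingredients have precedents. Weighting the two members of a complementary pair follows Mangasarian (1995). A penalty that is inactive at the start is a feature of the modified penalty embedding. The middle term of (1.1) is a system of bistable elements under a common load, as studied in mechanics by Puglisi and Truskinovsky (2000). Recursively constructed paths through all vertices of a cube go back to Klee and Minty (1972); see also Disser and Mosis (2025). Goldberg et al. (2013) and Disser and Skutella (2019) showed that homotopy and pivoting paths can simulate exhaustive searches on finitely encoded inputs. What we add is an explicit embedding of linear size that gives exact solutions for all real data, including degenerate data, and whose regularity needs no perturbation.

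Section 2 recalls the notions used. Section 3 describes the path. Section 4 proves regularity and examines (A3). Section 5 treats the example of the 2002 paper.

## 2. THEORETICAL BACKGROUND

We specialize the notions of Jongen et al. (1986) and Guddat et al. (1990) to a $C^3$ function $f(y,t)$ on $\mathbb R^n\times Q\times\mathbb R$. The Linear Independence Constraint Qualification holds at every feasible point.

To $\lambda\in Q$ we assign its *face* $\omega\in\{-1,0,1\}^n$, where $\omega_j=\lambda_j$ if $|\lambda_j|=1$ and $\omega_j=0$ otherwise. The *free variables* are $x$, $u$ and the $\lambda_j$ with $\omega_j=0$. Let $H_\omega$ be the Hessian of $f$ in the free variables.

A point is a *generalized critical* (g.c.) point if the partial derivatives of $f$ in the free variables vanish. The multiplier of an active bound is $-\lambda_j\,\partial f/\partial\lambda_j$. A g.c. point is *stationary* if all multipliers are nonnegative, and $\Sigma_{stat}$ denotes the set of stationary pairs $(y,t)$. Only three of the five types of g.c. points are relevant here.

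**Type 1** (nondegenerate point). No multiplier vanishes, and $H_\omega$ is nonsingular.

**Type 2.** Exactly one multiplier vanishes, say that of $\lambda_j$. Both $H_\omega$ and $H_{\omega'}$ are nonsingular, where $\omega'$ arises from $\omega$ by setting $\omega_j=0$. Along the curve of critical points obtained by releasing this bound, $d\lambda_j/dt\neq0$.

**Type 3.** No multiplier vanishes, and the kernel of $H_\omega$ is spanned by one vector $v\ne0$. Moreover $D_y^3f[v,v,v]\neq0$ and $D_tD_yf\cdot v\ne0$.

If every g.c. point with $t\in[0,1)$ has one of these types, the problem is JJT-regular with respect to $[0,1)$. The types are unchanged if $f$ is divided by a positive smooth function of $t$, or if $u$ and $t$ are replaced by $a=e^u$ and $\varepsilon$.

**Remark 2.1.** Suppose that at a g.c. point the Hessian in the free variables other than $a$ is nonsingular. Eliminating these variables by the implicit function theorem gives a reduced function $\psi(a,\varepsilon)$. Its second derivative $\psi_{aa}$ is a Schur complement of $H_\omega$, so $H_\omega$ is nonsingular exactly when $\psi_{aa}\ne0$. If $\psi_{aa}=0$, the kernel is spanned by the derivative $v$ of the free variables with respect to $a$, and the chain rule gives

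$$D^3f[v,v,v]=\psi_{aaa},\qquad D_\varepsilon Df\cdot v=\psi_{a\varepsilon}.$$

A *$PC^2$-path* is a concatenation of finitely many arcs with $C^2$ parametrizations; the last arc may be half-open. We also use Puiseux's theorem in the following form (see Bochnak et al. (1998)): if $h$ is continuous and semialgebraic on $[0,s_0)$, then $s\mapsto h(s^k)$ is analytic at $0$ for some integer $k\geq1$.

## 3. PROPERTIES OF THE EMBEDDING

For a vertex $\lambda\in\{-1,1\}^n$, the zero set of $\Phi(\cdot,\lambda)$ is the polyhedron

$$S_\lambda=\{x\mid x\ge0,\ z\ge0,\ x_j=0\text{ if }\lambda_j=-1,\ z_j=0\text{ if }\lambda_j=1\}.$$

The union of these polyhedra is $M^L$. We call a vertex *successful* if $S_\lambda\cap\mathcal E\neq\emptyset$. In that case $x^\lambda$ denotes the unique minimizer of $N$ on $S_\lambda$.

Throughout we write $a=e^u$ and $r=a-1$. On $Q$ we have $99500n\le\ell\le100500n$, and $2<c_1<\dots<c_n=3$.

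**Theorem 3.1.**

(i) *For $t\in[0,1)$, the problem $P(t)$ has a global minimizer.*

(ii) *The g.c. points, the stationary points and the global minimizers of $P(1)$ all coincide with the points where $\Phi(x,\lambda)=0$. Their projection to the $x$-space is $M^L$.*

**Proof.** (i) We have $F/\varepsilon\ge\varepsilon aN-\varepsilon u+r^3\ell$. The function $-\varepsilon u+r^3\ell$ tends to $+\infty$ as $|u|\to\infty$, uniformly on $Q$. Hence $u$, and then $x$, is bounded on each lower level set.

(ii) Here $F=\delta e^u\Phi\geq0$ and $\partial F/\partial u=F$. So $\Phi=0$ at every g.c. point, and every zero of $\Phi$ is a global minimizer. The numbers $1-\lambda_j$ and $1+\lambda_j$ cannot both vanish, so $\Phi(x,\lambda)=0$ implies $x\in M^L$. Conversely, each solution lies in some $S_\lambda$. □

For $t<1$ we work with

$$f=\frac F\varepsilon=\varepsilon(aW-\log a)+aC(\lambda)+r^3\ell(\lambda),\qquad W=N+\sigma(\varepsilon)\Phi,\qquad\sigma(\varepsilon)=\frac{\delta(1-\varepsilon)_+^4}{\varepsilon^2}.$$

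The function $\sigma$ vanishes for $\varepsilon\ge1$, has negative derivative on $(0,1)$, and tends to $\infty$ as $\varepsilon\to0$. Put

$$G(\lambda,a)=aC(\lambda)+3ar^2\ell(\lambda),\qquad \xi(a)=\frac{250r^3}{a},\qquad d_j=500r^3-2ac_j\lambda_j=2a(\xi-c_j\lambda_j).$$

Then $G\ge0$, with equality only if $\lambda$ is a vertex and $a=1$. Since $\xi'=250r^2(2a+1)/a^2$, the map $\xi$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$. Evaluating it at $3/4$ and $5/4$ gives

$$|\xi|\le3\ \Longrightarrow\ |r|<\tfrac14.\tag{3.1}$$

The derivatives of $f$ in $x$ and $u$ vanish if and only if

$$D_xW=0,\qquad \varepsilon aW+G=\varepsilon.\tag{3.2}$$

The remaining derivatives are

$$\frac{\partial f}{\partial\lambda_j}=d_j+\varepsilon a\sigma\frac{\partial\Phi}{\partial\lambda_j}.\tag{3.3}$$

The first lemma shows that the last term in (3.3), the only one containing $B$ and $q$, never affects the sign.

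**Lemma 3.2.**

(a) *If $G(\lambda,a)\le1$, then $a\le1.01$ and $|d_j|>2$ for all $j$.*

(b) *If $\varepsilon>0$ and (3.2) holds, then $\partial f/\partial\lambda_j$ and $d_j$ have the same sign (negative, zero or positive).*

**Proof.** (a) From $G\le1$ we get $ar^2<10^{-5}$. Hence $a<0.01$ or $|r|<0.01$. In the first case $|d_j|\ge500\cdot0.99^3-0.06>2$. In the second case $aC\le1$ gives $1-\lambda_j^2\le1/1.98$, so $|\lambda_j|>0.7$. Then $|d_j|\ge2\cdot0.99\cdot2\cdot0.7-0.0005>2$.

(b) For $\varepsilon\ge1$ the two quantities are equal. Let $\varepsilon<1$. By (3.2) we have $G\le\varepsilon<1$, $aN\le1$ and $a\sigma\Phi\le1$. The Cauchy–Schwarz inequality gives

$$\Big|\frac{\partial\Phi}{\partial\lambda_j}\Big|=\big|-2(1-\lambda_j)x_j^2+2(1+\lambda_j)z_j^2\big|\le2\,\Phi^{1/2}(x_j^2+z_j^2)^{1/2}.$$

Furthermore,

$$x_j^2+z_j^2\le2\big(\|x_0\|^2+\|z(x_0)\|^2\big)+2(1+\|B\|^2)\frac p\alpha N\le\frac{1+N}{4\delta}.$$

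Since $\varepsilon\sigma^{1/2}\le\delta^{1/2}$, we obtain

$$\varepsilon a\sigma\Big|\frac{\partial\Phi}{\partial\lambda_j}\Big|\le2(a\sigma\Phi)^{1/2}\big(\delta a(x_j^2+z_j^2)\big)^{1/2}\le(a+aN)^{1/2}\le\sqrt{2.01}<2.$$

The claim follows from (a) and (3.3). □

Consequently, a point with $t<1$ is stationary if and only if (3.2) holds and, for every $j$, one of the following conditions holds:

$$\lambda_j=-1,\ \xi\ge-c_j;\qquad\quad \lambda_j=\xi/c_j,\ |\xi|\le c_j;\qquad\quad\lambda_j=1,\ \xi\le c_j.\tag{3.4}$$

Let $Z$ be the set of all $(\lambda,\xi)$ satisfying (3.4). It does not depend on $B$ or $q$. For $\omega\in\{-1,0,1\}^n$, let $Z_\omega$ be the part of $Z$ on which the first, second or third alternative holds according as $\omega_j=-1$, $0$ or $1$. Each $Z_\omega$ is a segment or a ray, parametrized by $\xi$ on an interval containing $[-c_1,c_1]$.

**Lemma 3.3.** *The set $Z$ is a polygonal line without self-intersections, with the $3^n$ pieces $Z_\omega$. It begins with the ray $\{\lambda=-\mathbf 1,\ \xi\ge-c_1\}$ and ends with the ray $\{\lambda=\mathbf 1,\ \xi\le c_1\}$. All other pieces lie in $|\xi|\le c_n$. In this orientation, $\xi$ decreases on every piece for which $\omega$ is a vertex. The $3^n-1$ junctions are exactly the points of $Z$ with $|\lambda_j|=1$ and $\xi=c_j\lambda_j$ for some $j$.*

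**Proof.** Let $Z^k$ be defined by (3.4) for $j\le k$. Thus $Z^0$ is the $\xi$-axis, which we orient downwards. We use induction on $k$. The set $Z^k$ is the union of three parts:

1. $Z^{k-1}\cap\{\xi\ge-c_k\}$, with $\lambda_k=-1$;
2. $Z^{k-1}\cap\{|\xi|\le c_k\}$, with $\lambda_k=\xi/c_k$;
3. $Z^{k-1}\cap\{\xi\le c_k\}$, with $\lambda_k=1$.

Since the $c_j$ increase strictly, these restrictions only shorten the two unbounded ends of $Z^{k-1}$. Each part is therefore a polygonal line with $3^{k-1}$ pieces.

Parts 1 and 2 meet only in their common endpoint with $\xi=-c_k$. Parts 2 and 3 meet only in their common endpoint with $\xi=c_k$. Parts 1 and 3 are disjoint. Traversing part 1 forwards, part 2 backwards and part 3 forwards gives $Z^k$. The pieces belonging to vertices lie in parts 1 and 3 and keep their orientation.

Finally, a point is a junction exactly when it lies on two pieces, that is, when two alternatives of (3.4) hold for the same $j$. □

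We next solve (3.2). The function $W$ is strongly convex in $x$, so $D_xW=0$ has a unique solution $x(\lambda,\varepsilon)$, which is of class $C^2$. Let $V_\lambda(\varepsilon)=\min_xW$. The second equation in (3.2) becomes

$$\Theta(\lambda,a,\varepsilon):=aV_\lambda(\varepsilon)+\frac{G(\lambda,a)}\varepsilon=1.\tag{3.5}$$

Call $(\lambda,a)$ *exceptional* if $\lambda$ is a successful vertex and $a=1$.

**Lemma 3.4.**

(a) *If $(\lambda,a)$ is not exceptional, (3.5) has exactly one solution $\varepsilon(\lambda,a)>0$. There $\Theta_\varepsilon<0$, and $\varepsilon(\cdot,\cdot)$ is of class $C^2$. If $G\ge1$, then $\varepsilon(\lambda,a)=G$; otherwise $\varepsilon(\lambda,a)<1$.*

(b) *If $\lambda$ is a successful vertex, (3.5) has no solution for $a=1$. As $a\to1$, we have $\varepsilon(\lambda,a)\to0$ and $x(\lambda,\varepsilon(\lambda,a))\to x^\lambda$.*

(c) *For fixed $\lambda$, we have $\varepsilon(\lambda,a)\to0$ as $a\to0$.*

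**Proof.** We have $V_\lambda=0$ on $[1,\infty)$, and

$$V_\lambda'(\varepsilon)=\sigma'(\varepsilon)\,\Phi(x(\lambda,\varepsilon),\lambda)\le0.$$

Suppose $V_\lambda(\varepsilon)>0$. Then $\varepsilon<1$, so $\sigma'<0$. Also $\Phi>0$ at $x(\lambda,\varepsilon)$, for otherwise $D_x\Phi=0$ there, whence $x(\lambda,\varepsilon)=x_0$ and $V_\lambda(\varepsilon)=0$. Thus $V'_\lambda(\varepsilon)<0$. It follows that $\Theta$ is nonincreasing in $\varepsilon$, and that $\Theta_\varepsilon<0$ wherever $\Theta>0$.

Let $\lambda$ be a vertex, and let $\nu=\inf_{S_\lambda}N\in[0,\infty]$. Clearly $V_\lambda\le\nu$. If $V_\lambda$ stays bounded as $\varepsilon\to0$, then $x(\lambda,\varepsilon)$ is bounded and $\Phi\to0$. Each accumulation point then lies in $S_\lambda$ and satisfies $N\le\lim V_\lambda\le\nu$. Hence $V_\lambda\to\nu$ in every case. If $\nu<\infty$, then $x(\lambda,\varepsilon)$ converges to the minimizer of $N$ on $S_\lambda$.

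(a) As $\varepsilon\to\infty$, we have $\Theta\to0$. As $\varepsilon\to0$, we have $\Theta\to\infty$ if $G>0$. If $G=0$, then $a=1$ and $\lambda$ is an unsuccessful vertex, so $\Theta\to\nu>1$. This gives existence and uniqueness, and the implicit function theorem gives smoothness. The last assertion holds because $\Theta=G/\varepsilon$ for $\varepsilon\ge1$.

(b) Here $\Theta(\lambda,1,\cdot)=V_\lambda\le\nu\le1$. The value $1$ is not attained, since $V_\lambda$ would then exceed $1$ for smaller $\varepsilon$. So for any fixed $\varepsilon'>0$ we have $\Theta(\lambda,a,\varepsilon')<1$ for $a$ near $1$. This means $\varepsilon(\lambda,a)<\varepsilon'$. The convergence of $x$ was shown above.

(c) For fixed $\varepsilon'>0$, we have $\Theta(\lambda,a,\varepsilon')\to0$ as $a\to0$. Conclude as in (b). □

**Theorem 3.5.** *Let $B$, $q$, $x_0$, the positive definite matrix $A$ and $p>0$ be arbitrary. Let $\Gamma$ be the closure of $\Sigma_{stat}\cap\{0\le t<1\}$.*

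(i) *The point $y^0=(x_0,-\mathbf 1,\log2)$ is the only stationary point of $P(0)$, and it is the global minimizer.*

(ii) *The set $\Gamma$ is a $PC^2$-path in $\Sigma_{stat}$ without self-intersections, and it starts at $(y^0,0)$.*

(iii) *The points of $\Gamma$ with $t=1$ are exactly the points $(x^\lambda,\lambda,0,1)$ with $\lambda$ a successful vertex.*

(iv) *The final part of $\Gamma$ is its subset with $\lambda=\mathbf 1$ and $u<0$. There $t<1$, and $t\to1$ as $u\to-\infty$.*

**Proof.** We use $a$ in place of $\xi$ as a coordinate on $Z$. At nonexceptional points of $Z$ define

$$Y(\lambda,a)=\big(x(\lambda,\varepsilon),\ \lambda,\ \log a,\ 1-\varepsilon/K\big),\qquad\varepsilon=\varepsilon(\lambda,a).$$

At exceptional points put $Y(\lambda,1)=(x^\lambda,\lambda,0,1)$. By Lemmas 3.2 and 3.4, the stationary points with $t<1$ are exactly the images of the nonexceptional points of $Z$.

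The map $Y$ is injective. An exceptional point has $\xi=0$, so it is not a junction, and near it $Z$ coincides with $Z_\lambda$. Hence $Y$ is continuous by Lemma 3.4.

We determine where $t\ge0$, that is, $\varepsilon\le K$. If $a\le5/4$, then $ar^2\le4/27$, so

$$G\le\tfrac{15}4n+\tfrac49\cdot100500n<K,$$

and hence $\varepsilon<K$. If $a>5/4$, the point lies on the first ray by (3.1). There $\varepsilon=G=Kar^2/2$, which increases with $a$ and equals $K$ at $a=2$. Thus $t\geq0$ exactly when $a\le2$, and $t=0$ only at $Y(-\mathbf 1,2)=(y^0,0)$. Together with Theorem 3.1(i), this proves (i).

By Lemma 3.3, the set $Z\cap\{a\le2\}$ is homeomorphic to a closed half-line, and $u\to-\infty$ at its open end. Its image under $Y$ is therefore closed. The finitely many image points with $t=1$ are limits of the others, so the image equals $\Gamma$. These points are stationary by Theorem 3.1(ii). This proves (iii). Statement (iv) follows from Lemmas 3.3 and 3.4(c).

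On each piece $Z_\omega$, the map $Y$ is a $C^2$ function of $a$, except possibly at an exceptional point. Near such a point, $a\mapsto(x,\varepsilon)$ is continuous, and it is semialgebraic by (3.2). By Puiseux's theorem, a substitution $a=1\pm s^k$ makes it analytic at $s=0$ on either side. This proves (ii). □

**Corollary 3.6.** *If $M^L\cap\mathcal E\ne\emptyset$, then a $PC^2$-path in $\Sigma_{stat}$ joins $(y^0,0)$ to a point $(y^*,1)$ whose $x$-component solves the (LCP). In this case the $x$-components of the points of $\Gamma$ with $t=1$ include*

(a) *every global minimizer of $(P^L)$;*

(b) *a point of every connected component of $M^L$ that meets $\mathcal E$, and in particular every isolated solution in $\mathcal E$.*

*If $M^L\cap\mathcal E=\emptyset$, then $\Gamma$ enters its final part without having reached $t=1$.*

**Proof.** A successful vertex exists if and only if $M^L\cap\mathcal E\neq\emptyset$. Suppose one exists. Then every global minimizer of $(P^L)$ lies in $\mathcal E$ and in some $S_\lambda$, so it equals $x^\lambda$. A component meeting $\mathcal E$ at a point of $S_\lambda$ contains the convex set $S_\lambda$, and hence $x^\lambda$. Now apply Theorem 3.5. □

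**Remark 3.7.** Suppose the entries of $B$ and $q$ are integers of modulus at most $\Delta\ge1$. Every nonempty $S_\lambda$ has an extreme point. By Cramer's rule and Hadamard's inequality, its coordinates are at most $(\sqrt n\,\Delta)^n$. So with $x_0=0$, $A=I_n$ and $p=n^{n+1}\Delta^{2n}$, the path reaches $t=1$ if and only if the (LCP) is solvable. For general real data, $p$ must be chosen large enough, as in the 2002 paper.

## 4. JUSTIFICATION THEOREMS

We first show that regularity holds for all data.

**Theorem 4.1.** *Under the assumptions of Theorem 3.5 the following hold.*

(i) *$P(t)$ is JJT-regular with respect to $[0,1)$, and only points of Types 1, 2 and 3 occur.*

(ii) *The set $\Gamma\cap\{t<1\}$ contains exactly $3^n-1$ points of Type 2 and at most $3^n+1$ points of Type 3.*

(iii) *The point $y^0$ is nondegenerate. Each point of $\Gamma$ with $t=1$ is approached along nondegenerate local minimizers, with $t$ increasing.*

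**Proof.** Consider a g.c. point with $t\in[0,1)$ and face $\omega$. By Lemma 3.2, $d_j=0$ whenever $\omega_j=0$, and the multiplier of an active bound vanishes exactly when the corresponding $d_j$ does.

*Step 1: $\omega$ is a vertex.* The Hessian in $x$ is positive definite. Eliminating $x$ gives, with $\ell=\ell(\omega)$,

$$\psi=\varepsilon\big(aV_\omega(\varepsilon)-\log a\big)+r^3\ell,$$

$$\psi_a=\frac\varepsilon a(\Theta-1),\qquad\psi_{aa}=\frac\varepsilon{a^2}+6r\ell,\qquad \psi_{aaa}=-\frac{2\varepsilon}{a^3}+6\ell.$$

At the g.c. point, $\psi_{a\varepsilon}=(\varepsilon/a)\Theta_\varepsilon<0$. If $\psi_{aa}=0$, then $a<1$ and $\varepsilon=6\ell a^2(1-a)$, so

$$\psi_{aaa}=\frac{6\ell(3a-2)}a.\tag{4.1}$$

The value $a=2/3$ is impossible here. It would give $\varepsilon=8\ell/9>1$, and therefore $\varepsilon=G=2\ell/9$, a contradiction. By Remark 2.1, the point has Type 1 or 3, provided no multiplier vanishes.

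*Step 2: some $d_j$ vanishes.* This includes the case that $\omega$ is not a vertex. Now $|\xi|\le3$. Lemmas 3.2(a) and 3.4(a) give $\varepsilon=G>1$, so $\sigma=0$ near the point.

The Hessian in $x$ and the free $\lambda_i$ is block diagonal, with blocks $\varepsilon aD^2N$ and $-2ac_i$. It is therefore nonsingular. Elimination gives $x=x_0$, $\lambda_i=\xi/c_i$ for $\omega_i=0$, and

$$\psi_a=\frac{G_\omega(a)-\varepsilon}a,\qquad G_\omega(a)=\gamma_\omega a+3\ell(\omega)ar^2+250^2s_\omega\,g(a),\tag{4.2}$$

where

$$\gamma_\omega=\sum_{\omega_i=0}c_i\le3n,\qquad s_\omega=\sum_{\omega_i=0}\frac1{c_i}\le\frac n2,\qquad g(a)=6r^5-\frac{r^6}a.$$

At the g.c. point, $\psi_{a\varepsilon}=-1/a$ and $\psi_{aa}=G_\omega'/a$. If $G'_\omega=0$, then $\psi_{aaa}=G''_\omega/a$.

We estimate $G''_\omega$ on the interval where $|\xi|\le3$. By (3.1), $\rho=r/a$ satisfies $|\rho|\le1/3$. Hence

$$|g''|=|r|^3\,\big|120-30\rho+12\rho^2-2\rho^3\big|\le132|r|^3.$$

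Also $250|r|^3=a|\xi|\le15/4$ and $(ar^2)''=2+6r\ge1/2$. Therefore

$$G_\omega''\ge\tfrac32\cdot99500n-250\cdot\tfrac{15}4\cdot132\cdot\tfrac n2>80000n.$$

Let $\omega$ not be a vertex. Then $G_\omega'(1)=\gamma_\omega\in(0,3n]$. So $G_\omega'$ has exactly one zero $a_\omega$ on this interval, and $0<1-a_\omega<10^{-4}$. In particular $|\xi(a_\omega)|<1$. If no multiplier vanishes, the point has Type 3 when $a=a_\omega$, and Type 1 otherwise.

*Step 3: a multiplier vanishes.* Suppose it is that of $\lambda_j$. Then $|\xi|=c_j\in(2,3]$. The $c_i$ are distinct, so $j$ is unique. Let $\omega'$ be obtained by releasing this bound. Formula (4.2) applies to both $\omega$ and $\omega'$.

Since $|\xi|>2$, Step 2 gives $G'_{\omega'}\neq0$. It also gives $G'_\omega\ne0$ if $\omega$ is not a vertex. If $\omega$ is a vertex, then $G'_\omega=3\ell(\omega)\,r(3a-1)\ne0$, because $0<|r|<1/4$. Thus $H_\omega$ and $H_{\omega'}$ are nonsingular. On the critical curve for $\omega'$ we have $\varepsilon=G_{\omega'}(a)$ and $\lambda_j=\xi(a)/c_j$, so

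$$\frac{d\lambda_j}{d\varepsilon}=\frac{\xi'(a)}{c_j\,G'_{\omega'}(a)}\neq0.$$

The point has Type 2. This completes the proof of (i).

*Step 4: counting.* By Step 3 and Lemma 3.3, the points of Type 2 on $\Gamma$ are the images of the $3^n-1$ junctions. By Step 2, each piece not belonging to a vertex carries exactly one point of Type 3.

On the piece of a vertex $\omega$, write $\varepsilon(a)=\varepsilon(\omega,a)$. Then $\varepsilon'=-\psi_{aa}/\psi_{a\varepsilon}$. The points of Type 3 are thus the critical points of $\varepsilon(a)$, and they all satisfy $a<1$. At such a point $\varepsilon''=-\psi_{aaa}/\psi_{a\varepsilon}$, which has the sign of $3a-2$ by (4.1).

All critical points in $(2/3,1)$ are therefore strict local minimizers, so there is at most one. Likewise there is at most one in $(0,2/3)$, and by (3.1) only the last ray reaches this range. This proves (ii).

For (iii), take a point of a vertex piece with $a>1$ that is not a junction. Its multipliers are positive, the Hessian in $x$ is positive definite, and $\psi_{aa}>0$. So it is a nondegenerate local minimizer, and $\varepsilon'(a)>0$. This applies to $y^0$. By Lemma 3.3, $a$ decreases along the piece, so $t$ increases. □

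The next theorem shows how much (A3) excludes. Put $\varphi(x)=x^Tz(x)$, let $g_1,\dots,g_{2n}$ be the functions $x_j$ and $z_j$, and let $E=\{x\mid\|x-x_0\|^2\le p\}$. Hypothesis (A3) (Allende Alonso et al. (2002), Definition 3.2) requires, for each $x\in E\setminus M^L$, that $D\varphi(x)\ne0$ and that some vector $\eta$ satisfies

$$\begin{aligned}&\varphi(x)+D\varphi(x)\eta=0,\\ &g_i(x)+Dg_i(x)\eta>0&&\text{whenever }g_i(x)\le0,\\ &(x-x_0)^T\eta<0&&\text{if }x\in\partial E.\end{aligned}\tag{4.3}$$

**Theorem 4.2.** *If (A3) holds, then $M^L\cap E$ is nonempty and connected.*

**Proof.** We use a deformation argument of the kind familiar from Guddat et al. (1986). The function $\theta=\max\{|\varphi|,-g_1,\dots,-g_{2n}\}$ is nonnegative and vanishes exactly on $M^L$. Fix $\kappa>0$, and let

$$T=\{x\in E\mid\theta\ge\kappa/2\},\qquad L_\kappa=\{x\in E\mid\theta\le\kappa\}.$$

Let $\bar\eta$ satisfy (4.3) at $\bar x\in T$. The smooth field

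$$\bar\eta-\frac{\varphi+D\varphi\,\bar\eta}{\|D\varphi\|^2}\,D\varphi^T$$

satisfies (4.3) at all points of $E$ near $\bar x$. The conditions (4.3) are convex in $\eta$. A partition of unity therefore yields a smooth field $\eta$ that satisfies them on the compact set $T$.

Choose a Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\kappa/2]$ and to $1$ on $[\kappa,\infty)$. The field $\chi(\theta)\eta$, extended by zero, is Lipschitz on $E$. On $\partial E$ it vanishes or points strictly inwards. It thus generates a continuous semiflow on $E$.

By (4.3), the right derivative of $\theta$ along trajectories is at most $-\chi(\theta)\theta$. Hence $L_\kappa$ is forward invariant, and after some finite time the semiflow maps $E$ into $L_\kappa$. This image of $E$ is connected, and every point of $L_\kappa$ is joined to it within $L_\kappa$ by its own trajectory. So $L_\kappa$ is nonempty, compact and connected. The same then holds for the nested intersection $\bigcap_{\kappa>0}L_\kappa=M^L\cap E$. □

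**Remark 4.3.** The results have three limitations.

* They concern the embedding (1.1), whose objective function is not quadratic and whose feasible set is not compact. We do not claim that the 2002 embedding succeeds without (A3).
* Regularity does not extend to $t=1$, where $u$ is undetermined. The points with $t=1$ are limits of regular points.
* The path tests the complementary pieces one after another, so no efficiency is claimed. Deciding solvability of an (LCP) is NP-complete (Chung (1989)). Moreover, for $B=-I_n$ and $q=\mathbf 1$ there are $2^n$ isolated solutions, so any path that delivers all of them at $t=1$ must arrive there at least $2^n$ times.

## 5. AN ILLUSTRATIVE EXAMPLE

We take the data used by Allende Alonso et al. (2002):

$$B=\begin{pmatrix}-4&1&1\\2&4&1\\0&1&4\end{pmatrix},\qquad q=\begin{pmatrix}1\\-6\\-4\end{pmatrix},\qquad x_0=0,\quad A=I_3,\quad p=130.$$

The lower right $2\times2$ block of $B$ is positive definite. So for fixed $x_1\ge0$, the last two complementarity conditions determine $(x_2,x_3)$ uniquely. For $x_1\le5/2$ they give

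$$x_2=\frac{20-8x_1}{15},\qquad x_3=\frac{10+2x_1}{15},\qquad z_1=3-\frac{22}5x_1.$$

For $x_1>5/2$ they give $(x_2,x_3)=(0,1)$ and $z_1=2-4x_1<0$. There are therefore exactly two solutions,

$$x'=\Big(0,\ \frac43,\ \frac23\Big)^T,\qquad x''=\Big(\frac{15}{22},\ \frac{32}{33},\ \frac{25}{33}\Big)^T.$$

Both lie in the interior of $E=\mathcal E$. By Theorem 4.2, (A3) fails, so the 2002 theorem does not cover this example, although the computation reported there succeeded. Both solutions are strictly complementary and have nonsingular associated principal submatrices. They persist as isolated solutions under small perturbations of $(B,q)$, so (A3) fails on a whole neighbourhood of these data.

For the embedding (1.1), the successful vertices are $(-1,1,1)$ and $(1,1,1)$. By the recursion in Lemma 3.3, the vertex $\lambda$ belongs to piece number $1+2\sum_{\lambda_j=1}3^{j-1}$. The path therefore passes 24 points of Type 2 and first reaches $t=1$ on piece 25, at $x'$. After two more points of Type 2 it reaches $t=1$ again on piece 27, at $x''$. Since $\|x''\|^2<2<\|x'\|^2$, this second point is the global minimizer of $(P^L)$.
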